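# A short analysis of Barvinok's naive algorithm in Distance Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barvinok's naive algorithm, as extended by Liberti and Vu, turns a solution $X^*$ of the semidefinite relaxation of $m$ quadratic constraints into a random $n\times K$ matrix. We give a short proof that, with probability at least $1-\delta$, this matrix is within distance $\sqrt{2\|X^*\|_2\ln(m/\delta)/K}$ of each of the $m$ constraint sets. This implies the main theorem of Liberti and Vu, with an explicit constant. The proof rests on a convexity argument in one variable and on Fubini's theorem, and invokes no concentration of measure theorem.

*Keywords:* distance geometry, semidefinite relaxation, randomized rounding, log-concavity

## 1. Introduction

The motivation for this paper is the following problem.

> **Distance Geometry Problem (DGP).** The input is a dimension $K\ge1$ and a simple graph $G=(V,E)$ with edge lengths $d_{ij}\ge0$. Are there points $x_i\in\mathbb R^K$, for $i\in V$, such that
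> $$\forall\{i,j\}\in E\qquad \|x_i-x_j\|_2^2=d_{ij}^2\ ?\tag{1}$$

With $n=|V|$ and $m=|E|$, Eq. (1) is a system of $m$ quadratic equations in an $n\times K$ matrix. In the interval version (*i*DGP), each length is only required to lie in a given interval.

Barvinok [1, §5] proposed rounding a solution of the Semidefinite Programming (SDP) relaxation of a quadratic system by multiplying one of its factors by a Gaussian vector. He showed that the result is likely to be close to each of the quadrics. Liberti and Vu [2] extended this to $n\times K$ matrices and two-sided inequalities, and gave a detailed proof (see also the survey [3, §7.2]).

The proof in [2] follows Barvinok's plan, which has three stages. First, cyclic shifts of the coordinates and the central limit theorem show that each side of a quadric has Gaussian measure at least $1/(3nK)$. Second, concentration of measure shows that a Gaussian point is close to both sides. Third, the intermediate value theorem shows that it is close to the quadric itself. The shortest variant we know replaces the first stage by the fourth-moment estimate of He, Luo, Nie and Zhang [4, Lemma 3.1], by which each side has measure above $3/100$. This already gives a bound of the same order as ours, but it still needs all three stages.

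This paper makes two contributions. (i) We replace the three stages by one elementary argument. In logarithmic coordinates, the quadric consists of the points where the Gaussian density is largest along the lines of a certain parallel family, so the problem becomes one-dimensional. (ii) We obtain a bound valid for all $n$, $K$ and $m$. Its constant cannot be lowered, even for the DGP.

Two of our ingredients are known. Lemma 1 is a standard property of log-concave functions (see Lovász and Vempala [5]), which we prove in full. Logarithmic coordinates on the positive orthant are a familiar device in convex geometry, used for example by Cordero-Erausquin, Fradelizi and Maurey [6]. We are not aware of an earlier occurrence of Prop. 2 or of its proof.

Sect. 2 recalls the algorithm and the theorem to be proved. Sect. 3 contains the proof and its consequence for the DGP. Sect. 4 treats the *i*DGP.

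## 2. The naive algorithm

Let $Q^1,\dots,Q^m$ be real symmetric $n\times n$ matrices. For $x\in\mathbb R^{n\times K}$ with rows $x_1,\dots,x_n$, put
$$\mathcal Q^i(x)=\operatorname{trace}(x^\top Q^ix)=\sum_{j,\ell\le n}Q^i_{j\ell}\;x_j\cdot x_\ell .$$
The system to be solved is
$$\forall i\le m\qquad L_i\le\mathcal Q^i(x)\le U_i,\tag{2}$$
where $L_i=U_i$ is allowed. Its SDP relaxation, which we assume feasible, is
$$\forall i\le m\qquad L_i\le\operatorname{trace}(Q^iX)\le U_i,\qquad X\succeq0.\tag{3}$$
The *extended naive algorithm* of [2] has four steps:

1. find a solution $X^*$ of Eq. (3);
2. write $X^*=TT^\top$ with $T\in\mathbb R^{n\times n}$;
3. draw $y\in\mathbb R^{n\times K}$ with independent centered Gaussian entries of variance $1/K$;
4. return $x'=Ty$.

Barvinok's algorithm is the case $K=1$. For $i\le m$, let
$$\mathcal D_i=\{x\in\mathbb R^{n\times K}\mid \mathcal Q^i(x)=\operatorname{trace}(Q^iX^*)\}.$$
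Distances are Euclidean (Frobenius, for matrices), and $\|X^*\|_2$ is the largest eigenvalue of $X^*$.

The main theorem of Liberti and Vu [2, Thm. 5] assumes that $m\le(nK)^s$ for a fixed $s>0$ and that $n$ is large enough. It asserts that, with probability at least $0.9$,
$$\forall i\le m\qquad\operatorname{dist}(x',\mathcal D_i)\le C_0\sqrt{\|X^*\|_2\ln(nK)},\tag{4}$$
where $C_0$ depends only on $s$. Like our bounds, Eq. (4) concerns the distance to each $\mathcal D_i$, not to their intersection.

## 3. A short proof for the $n\times K$ case

### 3.1. The distance from a Gaussian vector to a quadric

**Lemma 1.** *Let $\varphi:\mathbb R\to[0,\infty)$ be convex with $\varphi(0)=0$. Then, for every $u>0$,*
$$\int_{\{\varphi>u\}}e^{-\varphi(t)}\,dt\le e^{-u}\int_{\mathbb R}e^{-\varphi(t)}\,dt.$$

*Proof.* It is enough to prove the inequality on each half-line, and by reflection we need only consider $[0,\infty)$. There $\varphi$ is continuous and nondecreasing. If it never exceeds $u$, there is nothing to prove. Otherwise, take $b>0$ with $\varphi(b)=u$, so that $\varphi$ can exceed $u$ only to the right of $b$. For $t\ge0$, convexity gives $\varphi(b+t)-\varphi(b)\ge\varphi(t)-\varphi(0)$. Hence $\int_b^\infty e^{-\varphi}\le e^{-u}\int_0^\infty e^{-\varphi}$. $\square$

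**Proposition 2.** *Let $B$ be a real symmetric $N\times N$ matrix, let $Z=\{z\in\mathbb R^N\mid z^\top Bz=\operatorname{trace}(B)\}$, and let $g$ be a standard Gaussian vector in $\mathbb R^N$. Then, for every $r>0$,*
$$\operatorname{Prob}\big(\operatorname{dist}(g,Z)>r\big)\le e^{-r^2/2}.$$

*Proof.* By rotation invariance we may take $B=\operatorname{diag}(\lambda)$ with $\lambda\in\mathbb R^N$. We may also take $\lambda\ne0$, as otherwise $Z=\mathbb R^N$. For $w\in\mathbb R^N$, write $e^w=(e^{w_1},\dots,e^{w_N})$.

Changing the signs of coordinates preserves $Z$. Thus $\operatorname{dist}(g,Z)=\operatorname{dist}(e^W,Z)$ almost surely, where $W_j=\ln|g_j|$. The density of $W$ is proportional to $e^{-F}$, where
$$F(w)=\sum_{j\le N}\Big(\tfrac12e^{2w_j}-w_j\Big).$$
The function $F$ is convex and tends to $+\infty$ as $\|w\|_2\to\infty$.

Fix a line parallel to $\lambda$, and let $a$ minimize $F$ on it. Put $z=e^a$ and $\varphi(t)=F(a+t\lambda)-F(a)$. Minimality gives
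$$0=\varphi'(0)=\sum_j\lambda_jz_j^2-\sum_j\lambda_j,\tag{5}$$
which says exactly that $z\in Z$. Using Eq. (5), and then $t\lambda_j\le e^{t\lambda_j}-1$, we obtain for every $t\in\mathbb R$
$$\varphi(t)=\sum_jz_j^2\Big(\frac{e^{2t\lambda_j}-1}{2}-t\lambda_j\Big)\ \ge\ \frac12\sum_jz_j^2\big(e^{t\lambda_j}-1\big)^2=\frac12\big\|e^{a+t\lambda}-z\big\|_2^2 .$$

Consequently, if $a+t\lambda$ belongs to the open set $S=\{w\mid\operatorname{dist}(e^w,Z)>r\}$, then $\varphi(t)>r^2/2$. By Lemma 1, $S$ carries at most a fraction $e^{-r^2/2}$ of the integral of $e^{-F}$ along our line. This holds for every line parallel to $\lambda$, so Fubini's theorem gives $\operatorname{Prob}(W\in S)\le e^{-r^2/2}$. $\square$

### 3.2. Analysis of the naive algorithm

**Theorem 3.** *Let $X^*$ solve Eq. (3), let $x'$ be returned by the extended naive algorithm, and let $0<\delta<1$. With probability at least $1-\delta$,*
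$$\forall i\le m\qquad\operatorname{dist}(x',\mathcal D_i)\le\sqrt{\frac{2\,\|X^*\|_2\,\ln(m/\delta)}{K}}.\tag{6}$$
*In particular, if $m\le(nK)^s$ and $nK\ge2$, then Eq. (4) holds with probability at least $0.9$, with $C_0=\sqrt{2s+8}$.*

*Proof.* Identify $\mathbb R^{n\times K}$ with $\mathbb R^{nK}$ by stacking columns. Then $g=\sqrt K\,y$ is standard Gaussian, and $x'=M(g)$ for the linear map $M(v)=Tv/\sqrt K$. This map has operator norm $\sqrt{\|X^*\|_2/K}$.

The matrix of the quadratic form $v\mapsto\mathcal Q^i(M(v))$ is block diagonal, with $K$ blocks equal to $T^\top Q^iT/K$. Its trace is therefore $\operatorname{trace}(Q^iX^*)$. So $M$ maps the quadric $Z_i$ associated with this matrix in Prop. 2 into $\mathcal D_i$, and
$$\operatorname{dist}(x',\mathcal D_i)\le\sqrt{\|X^*\|_2/K}\;\operatorname{dist}(g,Z_i).$$
By Prop. 2, $\operatorname{dist}(g,Z_i)$ exceeds $\sqrt{2\ln(m/\delta)}$ with probability at most $\delta/m$. The union bound over $i\le m$ gives Eq. (6).

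For the last assertion, take $\delta=0.1$ and note that $10m\le(nK)^{s+4}$. $\square$

This completes the proof of the theorem of Liberti and Vu. The rest of the paper records consequences.

### 3.3. The DGP case

The improved bound for the DGP in [2, Thm. 7], in which $\ln(nK)$ becomes $\ln n$, needs no separate argument.

**Corollary 4.** *Let $X^*$ solve the SDP relaxation of a DGP instance with $n\ge2$ vertices. With probability at least $0.9$, we have $\operatorname{dist}(x',\mathcal D_i)\le\sqrt{10\,\|X^*\|_2\ln(n)/K}$ for all $i\le m$.*

*Proof.* Apply Eq. (6) with $\delta=0.1$, using $10m\le5n^2\le n^5$. $\square$

We remark that, for any fixed $K$ and $\delta$, the constant $2$ in Eq. (6) cannot be replaced by a smaller one. Let $G$ consist of $m$ disjoint edges of length $\sqrt2$, and take $X^*=T=I_{2m}$. For an edge $\{i,j\}$, put $v_{ij}=(y_i-y_j)/\sqrt2$. The distance from $x'=y$ to the quadric of this edge is $\big|\|v_{ij}\|_2-1\big|$. The first coordinates of the $m$ vectors $v_{ij}$ are independent centered Gaussians of variance $1/K$. Hence the largest of the $m$ distances is at least $(1-o(1))\sqrt{2\ln(m)/K}$, with probability tending to one as $m\to\infty$.

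## 4. The *i*DGP case

For interval constraints, [2, Prop. 9] gives a bound of order $\sqrt{\|X^*\|_2\ln m}$ under an additional hypothesis on $X^*$ and the intervals [2, Eq. (13)]. That hypothesis can be dropped.

**Corollary 5.** *Let $X^*$ solve Eq. (3) with $m\ge2$, and let $\mathcal F_i=\{x\in\mathbb R^{n\times K}\mid L_i\le\mathcal Q^i(x)\le U_i\}$. With probability at least $0.9$, we have $\operatorname{dist}(x',\mathcal F_i)\le\sqrt{10\,\|X^*\|_2\ln(m)/K}$ for all $i\le m$.*

*Proof.* Feasibility of $X^*$ gives $\mathcal D_i\subseteq\mathcal F_i$. Apply Eq. (6) with $\delta=0.1$, using $10m\le m^5$. $\square$
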